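\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\UH}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Spectral Method for Phase Retrieval:\\ a Least-Squares and Martingale Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In phase retrieval, a signal $\bm x_\star\in\mathbb C^n$ is estimated from the magnitudes of the entries of $\bm{Ax}_\star\in\mathbb C^m$. The usual first step is to compute the leading eigenvector of a matrix built from the data. For Haar distributed $\bm A$ with $m/n=\delta$, Ma, Dudeja, Xu, Maleki and Wang predicted the accuracy of this estimate. Assuming the prediction, they proved that the weak threshold is $\delta=2$ and that the processing function $\T_\star(y)=1-1/(\delta y^2)$ is optimal. The prediction was then established by free probability for a class of bounded functions, which excludes $\T_\star$. We give short, self-contained proofs of both results:
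\begin{itemize}
\item The threshold, the optimal design and its accuracy all follow from one scalar least-squares problem.
\item The prediction follows from a martingale estimate for a resolvent. The processing function need not be continuous or bounded below, so the optimality theorem holds unconditionally and covers $\T_\star$ itself.
\end{itemize}
\end{abstract}

\section{Introduction}

Many imaging devices record the intensity of a wave but not its phase. The unknown signal $\bm x_\star\in\mathbb C^n$ must then be recovered from
\[
y_i=|(\bm{Ax}_\star)_i|,\qquad i=1,\ldots,m,
\]
where $\bm A\in\mathbb C^{m\times n}$ is known. Local search algorithms for this problem need a good starting point. The spectral method \cite{NJS} uses the leading eigenvector $\hat{\bm x}$ of
\[
\bm D=\bm A^\UH\bm T\bm A,\qquad \bm T=\mathrm{diag}\{\T(y_1),\ldots,\T(y_m)\},
\]
where $\T$ is a processing function. Its accuracy is measured by the squared cosine similarity
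\[
P_\T^2=\frac{|\bm x_\star^\UH\hat{\bm x}|^2}{\|\bm x_\star\|^2\|\hat{\bm x}\|^2}.
\]

For i.i.d.\ Gaussian $\bm A$, Lu and Li \cite{LL} found the limit of $P_\T^2$. Mondelli and Montanari \cite{MM} determined the threshold on $\delta=m/n$ above which the limit can be positive, and Luo, Alghamdi and Lu \cite{LAL} found the best $\T$.

Fourier-based systems are better modeled by matrices with orthonormal columns. For Haar distributed $\bm A$, Ma, Dudeja, Xu, Maleki and Wang used expectation propagation to predict the limit of $P_\T^2$ \cite[Claim 1]{Ma}. Their main theorem \cite[Theorem 1]{Ma} assumes this prediction and concludes that the threshold is $2$ and that
\[
\T_\star(y)=1-\frac1{\delta y^2}
\]
is optimal. Dudeja, Bakhshizadeh, Ma and Maleki \cite{DBMM} proved the prediction off the phase boundary, for bounded Lipschitz $\T$ such that $\T(y_i)$ has a limiting density. As they point out, their theorem does not apply to $\T_\star$, which they approximate by bounded functions. Recently, Zhang, Ji, Venkataramanan and Mondelli \cite{ZJVM} treated real orthogonally invariant matrices, for a restricted family of processing functions.

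This paper gives simpler proofs of the theorem and of its hypothesis.
\begin{itemize}
\item Theorem~\ref{thm:opt} is \cite[Theorem 1]{Ma} in full. Its proof consists of Appendices~\ref{app:phase} and \ref{app:opt}, and does not use the random matrix part of this paper.
\item Theorem~\ref{thm:cos} is \cite[Claim 1]{Ma}, proved for measurable $\T$ bounded above. We add a moment condition in one boundary case, and show that the claim is false there without some such condition.
\end{itemize}

\textit{Notations:} Vectors and matrices are in bold. $\|\cdot\|$ is the Euclidean or operator norm, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of a Hermitian matrix. $\mathbb I(\cdot)$ is an indicator. The symbols $O_P$ and $o_P$ denote orders in probability, and ``w.h.p.'' means with probability tending to one.

\section{Asymptotic Accuracy of the Spectral Method}

\subsection{Assumptions}

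\begin{assumption}\label{ass:A}
The ratio $m/n=\delta>1$ is fixed, $\|\bm x_\star\|=\sqrt n$, and $\bm A$ is uniform among the matrices with $\bm A^\UH\bm A=\bm I$.
\end{assumption}

\begin{assumption}\label{ass:T}
The function $\T:(0,\infty)\to\mathbb R$ is measurable, with essential supremum $1$.
\end{assumption}

Adding a constant to $\T$, or changing it on a null set, does not affect $\hat{\bm x}$. Assumption~\ref{ass:T} therefore only asks that $\T$ be bounded above. If $\lambda_1(\bm D)$ is a multiple eigenvalue, we draw $\hat{\bm x}$ uniformly from the unit sphere of its eigenspace.

\subsection{Asymptotic analysis}

Let $S$ be exponential with mean one; it is the variable $\delta|Z_\star|^2$ of \cite{Ma}. Put $T=\T(\sqrt{S/\delta})$ and $\kappa=1-1/\delta$. For $\mu\in(0,1)$, let $G=1/(\mu^{-1}-T)$ and, as in \cite{Ma},
\[
\psi_1(\mu)=\frac{\E[SG]}{\E[G]},\quad
\psi_2(\mu)=\frac{\E[G^2]}{\E[G]^2},\quad
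\psi_3^2(\mu)=\frac{\E[SG^2]}{\E[G]^2},\quad
\Lambda(\mu)=\frac1\mu-\frac{\kappa}{\E[G]}.
\]
Values at $\mu=1$ are limits from the left. Let $\bar\mu$ minimize $\Lambda$ on $(0,1]$. We also use
\[
F(\mu)=\frac1{\E[SG]}-\frac\kappa{\E[G]},\qquad
h=1-\frac{G}{\E[SG]},\qquad
r(\mu)=\frac{1-\kappa\psi_2}{1-\kappa\psi_2+\E[Sh^2]}.
\]
Since $\E[S]=1$, we have
\begin{equation}\label{eq:h}
\E[Sh]=0,\qquad \E[h]=1-1/\psi_1,\qquad \E[Sh^2]=\psi_3^2/\psi_1^2-1.
\end{equation}
The next lemma collects the calculus facts that we need. It is proved in Appendix~\ref{app:phase}.

\begin{lemma}\label{lem:phase}
(i) $\kappa\psi_2<1$ on $(0,\bar\mu)$, and $\kappa\psi_2>1$ on $(\bar\mu,1]$.

(ii) The equation $\psi_1(\mu)=1/\kappa$ has a solution $\hat\mu\in(0,\bar\mu]$ if and only if $\psi_1(\bar\mu)\ge1/\kappa$. The solution is unique, $\E[G]<\infty$ there, and $F>0$ on $(0,\hat\mu)$. If there is no solution, then $F>0$ on $(0,\bar\mu)$.

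(iii) If $\bar\mu=1$ and $\E[G]=\infty$ at $\mu=1$, then $p_0=\mathbb P(T=1)\ge\kappa$, and $G/\E[G]\to\mathbb I(T=1)/p_0$ boundedly as $\mu\uparrow1$.
\end{lemma}

The limit predicted in \cite{Ma} is $\rho_\T^2(\delta)=0$ if $\psi_1(\bar\mu)<1/\kappa$, and otherwise
\begin{equation}\label{eq:rho}
\rho_\T^2(\delta)=\frac{\kappa^{-2}-\kappa^{-1}\psi_2(\hat\mu)}{\psi_3^2(\hat\mu)-\kappa^{-1}\psi_2(\hat\mu)}=r(\hat\mu).
\end{equation}
The second equality follows from \eqref{eq:h} and $\psi_1(\hat\mu)=1/\kappa$.

\begin{theorem}[Cosine similarity]\label{thm:cos}
Under Assumptions \ref{ass:A} and \ref{ass:T}, we always have $P_\T^2\le\rho_\T^2(\delta)+o_P(1)$. Moreover,
\[
P_\T^2\to\rho_\T^2(\delta)\quad\text{in probability},
\]
provided that, when $\hat\mu=1$ and $\rho_\T^2(\delta)>0$, we have $\E[S^2G^2]<\infty$ at $\mu=1$.
\end{theorem}

\begin{remark}
The proviso concerns only part of the phase boundary $\psi_1(\bar\mu)=1/\kappa$, and is never needed for $\T_\star$. It is absent from \cite[Claim 1]{Ma}, but Appendix~\ref{app:ex} shows that it cannot be dropped.
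\end{remark}

\subsection{Discussions}

The closest earlier result is \cite[Theorem 1]{DBMM}. Under its stronger assumptions, it also gives almost sure convergence and the limit of $\lambda_1(\bm D)$. We prove convergence in probability, as claimed in \cite{Ma}. The proof in \cite{DBMM} passes to a family of rank-one perturbations, analyzes the support of a free multiplicative convolution, locates the largest eigenvalue by subordination, and differentiates its limit.

Like \cite{LL,DBMM}, we condition on $\bm{Ax}_\star$ and separate the signal direction. We replace the remaining steps by one recursion, which lowers the dimension from $m$ to $n$ while keeping a resolvent nearly constant in mean. No result from random matrix theory, free probability or state evolution is used.

Following a real resolvent through rank-one updates is the barrier method of Batson, Spielman and Srivastava \cite{BSS}, applied to sample covariance matrices in \cite{SV,CT}. Our step size appears in the bound of \cite{MSS} on the roots of the derivative of a polynomial. The recursion can also be seen as a discrete version of the method of random characteristics \cite{vSW}, applied to the minor process \cite{ST}. What we add is a short analysis of this recursion that yields the eigenvector.

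\section{Optimal Choice of $\T$}

The weak threshold is $\delta_{\rm weak}=\inf_\T\inf\{\delta:\rho_\T^2(\delta)>0\}$. The following theorem is proved in Appendix~\ref{app:opt}.

\begin{theorem}[Optimality of $\T_\star$]\label{thm:opt}
We have $\delta_{\rm weak}=2$. For every $\delta>1$, the function $\T_\star$ maximizes $\rho_\T^2(\delta)$, and the maximum is
\[
\rho_\star^2(\delta)=
\begin{cases}
0,&\delta<2,\\[2pt]
\dfrac{1-\hat\mu_\star}{1-\hat\mu_\star/\delta},&\delta\ge2.
\end{cases}
\]
Here $\hat\mu_\star$ is the unique solution in $(0,1]$ of $\psi_1(\mu)=\delta/(\delta-1)$ for $\T=\T_\star$. The function $\rho_\star^2$ is strictly increasing on $[2,\infty)$.
\end{theorem}

Together, the two theorems give an unconditional statement about the estimator:
\[
P_\T^2\le\rho_\star^2(\delta)+o_P(1)\ \text{ for every }\T,
\qquad P_{\T_\star}^2=\rho_\star^2(\delta)+o_P(1).
\]

\begin{remark}
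The proof in \cite{Ma} has separate arguments for the lower bound on the threshold, its attainment, the value of $\rho_\star^2$, and optimality. These rest on several applications of Chebyshev's association inequality. We keep the idea of a weighted Cauchy--Schwarz inequality from \cite{Ma,LAL}, but apply it to $h$ instead of $G$. The bound is then the value of a least-squares problem, which is monotone by inspection. Its value at zero gives the threshold, and its minimizer gives $\T_\star$.
\end{remark}

\section{A Resolvent Recursion for the Spectral Method}

\subsection{The recursion}

Let $\bm u=\bm{Ax}_\star/\sqrt n$. This vector is uniform on the unit sphere, and it determines $\bm T$ through $S_i=\delta y_i^2=m|u_i|^2$. Using the isometry $\bm A$, we identify $\bm D$ with the compression of $\bm T$ to $V=\mathrm{range}(\bm A)$. The signal direction becomes $\bm u$.

Given $\bm u$, unitary invariance shows that $V\cap\bm u^\perp$ is a uniform $(n-1)$-dimensional subspace of $\bm u^\perp$. We may therefore take
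\[
V=\mathbb C\bm u\oplus W_K,\qquad W_k=\{\bm u,\bm g_1,\ldots,\bm g_k\}^\perp,\qquad K=m-n=\kappa m,
\]
where the $\bm g_k\sim\mathcal{CN}(\bm 0,\bm I)$ are independent of each other and of $\bm u$.

Suppose that $z\bm I-\bm T$ is positive definite on a subspace $W$. Let $\bm R(W,z)$ be the inverse of its compression to $W$, extended by zero on $W^\perp$. Thus $\bm R(W,z)\bm x$ is the unique $\bm w\in W$ with $(z\bm I-\bm T)\bm w-\bm x\perp W$. Writing $\bm R=\bm R(W,z)$, this description gives
\[
\bm R(W\cap\bm g^\perp,z)=\bm R-\frac{\bm{Rgg}^\UH\bm R}{\bm g^\UH\bm{Rg}}.
\]
If $0\le\epsilon\|\bm R\|<1$, positivity on $W$ persists at $z-\epsilon$, and $\bm R(W,z-\epsilon)=\bm R(\bm I-\epsilon\bm R)^{-1}$.

Starting from $z_0=1/\mu$, set
\[
\bm R_k=\bm R(W_k,z_k),\qquad \epsilon_k=1/\Tr(\bm R_k),\qquad z_{k+1}=z_k-\epsilon_k.
\]
As long as $\epsilon_k\|\bm R_k\|<1$, each step applies the following map with a fresh Gaussian vector $\bm g$:
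\begin{equation}\label{eq:step}
\bm R\mapsto\bm R_+=\bm Q-\bm X,\qquad
\bm Q=\bm R(\bm I-\epsilon\bm R)^{-1},\qquad
\bm X=\frac{\bm{Qgg}^\UH\bm Q}{\bm g^\UH\bm{Qg}},\qquad \epsilon=\frac1{\Tr(\bm R)}.
\end{equation}
Lowering $z$ adds about $\epsilon\bm R^2$. The step size is chosen so that subtracting $\bm X$ removes about the same amount on average.

\subsection{Martingale analysis}

The next two lemmas are proved in Appendix~\ref{app:mart}.

\begin{lemma}[One step]\label{lem:one}
Let $\bm R,\bm B\succeq\bm0$ with $\bm R\ne\bm0$. Put $\eta=\epsilon\|\bm R\|$, $\gamma=\epsilon^2\Tr(\bm R^2)$ and $Y=\Tr(\bm{BR}^2)$, so that $\eta^2\le\gamma\le\eta$. If $\eta\le1/20$, then $\bm R_+\succeq\bm0$ and, with absolute implied constants:
\begin{itemize}
\item[(a)] $\Tr(\bm{BR}_+)-\Tr(\bm{BR})$ has mean $O(\epsilon\eta Y)$ and $L^2$ norm $O(\epsilon Y)$;
\item[(b)] $\Tr(\bm{BR}_+^2)-Y$ has mean $(\gamma+O(\eta^2))Y$ and $L^2$ norm $O(\eta Y)$;
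\item[(c)] $\E\,\Tr(\bm R_+^3)\le(1+O(\gamma))\Tr(\bm R^3)$.
\end{itemize}
\end{lemma}

\begin{lemma}[$K$ steps]\label{lem:many}
Let $\bm R_0,\bm B\succeq\bm0$ be deterministic and depend on $m$. Suppose that
\[
\Tr(\bm R_0)/m\to b>0,\qquad \Tr(\bm R_0^2)/m\to b^2\psi,\qquad \kappa\psi<1,\qquad\|\bm R_0\|=o(\sqrt m).
\]
Iterate \eqref{eq:step}. Then w.h.p.\ $\epsilon_k\|\bm R_k\|<1$ for all $k<K$, and
\begin{gather}
\|\bm R_K\|=o_P(\sqrt m),\qquad \sum_{k<K}\epsilon_k=\frac K{\Tr(\bm R_0)}+O_P(m^{-1/2}),\label{eq:norm}\\
\Tr(\bm{BR}_K)=\Tr(\bm{BR}_0)+O_P(m^{-1/2})\,\Tr(\bm{BR}_0^2),\label{eq:first}\\
\Tr(\bm{BR}_K^2)=\frac{1+o_P(1)}{1-\kappa\psi}\,\Tr(\bm{BR}_0^2).\label{eq:second}
\end{gather}
\end{lemma}

\subsection{Connection between the recursion and the leading eigenvector}

Let $\bm G=(\mu^{-1}\bm I-\bm T)^{-1}$ and $\alpha=\bm u^\UH\bm{Gu}=\frac1m\sum_iS_iG_{ii}$. Define
\[
\bm v_k=\bm u+\bm R_k\bm{Tu},\qquad
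f_k=\bm u^\UH(z_k\bm I-\bm T)\bm v_k=z_k-\bm u^\UH\bm{Tu}-\bm u^\UH\bm{TR}_k\bm{Tu}.
\]
Then $\bm u^\UH\bm v_k=1$ and $(z_k\bm I-\bm T)\bm v_k\perp W_k$. Write $z,\bm v,f$ for the values at $k=K$, and put $\Delta=1/\|\bm R_K\|$. The largest eigenvalue of the compression of $\bm T$ to $W_K$ is $z-\Delta$. By interlacing, we obtain
\begin{equation}\label{eq:approx}
(z\bm I-\bm D)\bm v=f\bm u,\qquad \lambda_2(\bm D)\le z-\Delta\le\lambda_1(\bm D).
\end{equation}

\begin{lemma}\label{lem:vec}
Let $\mu\in(0,1]$ satisfy $\E[(1+S)G^2]<\infty$ and $\kappa\psi_2(\mu)<1$. Then w.h.p.\ the recursion runs for $K$ steps, and
\[
f=\frac1\alpha-\frac\kappa{\E[G]}+O_P(m^{-1/2}),\qquad
\frac1{\|\bm v\|^2}=r(\mu)+o_P(1),\qquad
(1-o_P(1))\lambda_2(\bm G)\le\frac1\Delta=o_P(\sqrt m).
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\bm R_0=\bm G-\bm{Guu}^\UH\bm G/\alpha$ interlace those of $\bm G$. Hence $\lambda_2(\bm G)\le\|\bm R_0\|\le\|\bm G\|$ and $|\Tr(\bm R_0^p)-\Tr(\bm G^p)|\le\|\bm G\|^p$ for $p=1,2$. The law of large numbers for the $S_i$ (Lemma~\ref{lem:lln} in Appendix~\ref{app:aux}) gives
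\[
\|\bm R_0\|=o_P(\sqrt m),\qquad \Tr(\bm R_0)=m\E[G]+O_P(\sqrt m),\qquad\Tr(\bm R_0^2)=m\E[G^2]+o_P(m).
\]
By passing to subsequences, we may assume that the hypotheses of Lemma~\ref{lem:many} hold almost surely, with $\psi=\psi_2(\mu)$. We apply that lemma conditionally on $\bm u$.

Since $W_0=\bm u^\perp$, we have $(z_0\bm I-\bm T)\bm v_0=f_0\bm u$. Thus $f_0=1/\alpha$ and $\bm v_0=\bm{Gu}/\alpha$, and so $\|\bm v_0\|^2-1\to\E[Sh^2]$ in probability. Take $\bm B=\bm{Tuu}^\UH\bm T$, for which $\Tr(\bm{BR}_k^2)=\|\bm v_k\|^2-1$. Then \eqref{eq:second} gives the limit of $\|\bm v\|$, and \eqref{eq:norm} and \eqref{eq:first} give the formula for $f$.

Finally, take $\bm B=\bm{ee}^\UH$, where $\bm e$ is a unit leading eigenvector of $\bm R_0$. Then \eqref{eq:first} gives $\|\bm R_K\|\ge(1-o_P(1))\|\bm R_0\|$. The upper bound on $\|\bm R_K\|$ is in \eqref{eq:norm}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cos}}

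We normalize $\|\hat{\bm x}\|=1$, so that $P_\T^2=|\bm u^\UH\hat{\bm x}|^2$.

\textit{The informative case.} Suppose that $\rho_\T^2(\delta)>0$ and that $\E[S^2G^2]<\infty$ at $\hat\mu$. The second condition is automatic when $\hat\mu<1$, because $G$ is then bounded. Lemma~\ref{lem:vec} applies at $\mu=\hat\mu$. Since $F(\hat\mu)=0$ and $\alpha=\E[SG]+O_P(m^{-1/2})$, we get $f=O_P(m^{-1/2})$. By \eqref{eq:approx}, the component of $\bm v$ orthogonal to $\hat{\bm x}$ has norm at most $|f|/\Delta=o_P(1)$. As $\bm u^\UH\bm v=1$, it follows that
\[
P_\T^2=\|\bm v\|^{-2}+o_P(1)=r(\hat\mu)+o_P(1).
\]

\textit{The upper bound.} This will also settle the case $\rho_\T^2(\delta)=0$. Suppose that $f>0$. The form $z\bm I-\bm D$ is positive on $W_K$, takes the value $f$ at $\bm v$, and has no cross terms between $W_K$ and $\bm v$. It is therefore positive definite, and $d=z-\lambda_1(\bm D)\in(0,\Delta]$. By \eqref{eq:approx},
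\[
1/f=\bm u^\UH(z\bm I-\bm D)^{-1}\bm u\ge P_\T^2/d,\qquad
f=\bm v^\UH(z\bm I-\bm D)\bm v\ge d\|\bm v\|^2.
\]
Hence
\begin{equation}\label{eq:upper}
P_\T^2\le d/f\le\min\{\|\bm v\|^{-2},\ \Delta/f\}\qquad\text{whenever }f>0.
\end{equation}

Let $\mu_1=\hat\mu$ if $\hat\mu$ exists, and $\mu_1=\bar\mu$ otherwise. For fixed $\mu<\mu_1$, Lemmas~\ref{lem:phase} and \ref{lem:vec} give $f\to F(\mu)>0$. Assumption~\ref{ass:T} and Lemma~\ref{lem:lln} give $\lambda_2(\bm G)\to1/(\mu^{-1}-1)$. Therefore
\[
P_\T^2\le\min\Big\{r(\mu),\ \frac{\mu^{-1}-1}{F(\mu)}\Big\}+o_P(1).
\]
Now let $\mu\uparrow\mu_1$. If $\hat\mu$ exists, then $r(\mu)\to\rho_\T^2(\delta)$ by monotone convergence of the moments of $G$. If it does not exist, there are three possibilities.
\begin{itemize}
\item $\kappa\psi_2(\bar\mu)=1$. The limit of $h$ is then not constant, so $\E[Sh^2]$ stays away from zero and $r(\mu)\to0$.
\item $\bar\mu=1$ and $\E[G]<\infty$ there. Then $F(1)>0$, and the second term of the minimum tends to zero.
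\item Lemma~\ref{lem:phase}(iii) applies with $p_0=1/\psi_2(1)>\kappa$. Then $V\cap\ker(\bm I-\bm T)$ is the leading eigenspace, and its dimension is at least $(p_0-\kappa-o_P(1))m$. Given $\bm A$, the mean of $P_\T^2$ is at most the reciprocal of this dimension.
\end{itemize}
In each case $P_\T^2\to0$ in probability. \hfill$\square$

\section{Conclusions}

For Haar sensing matrices, the optimal design of the spectral method reduces to a scalar least-squares problem. The accuracy of the method follows from a resolvent recursion, which applies to unbounded processing functions because it only involves their resolvents. The argument uses unitary invariance, so it does not cover the coded diffraction models simulated in \cite{Ma}.

\appendices

\section{Proof of Lemma \ref{lem:phase}}\label{app:phase}

As in \cite{Ma}, we differentiate $\Lambda$, $\psi_2$ and $F$. With $s=1/\mu>1$, the variable $G$ is bounded and $dG/ds=-G^2$. Thus
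\[
\frac{d\Lambda}{ds}=1-\kappa\psi_2,\qquad
\frac{d\psi_2}{ds}=2\,\frac{\E[G^2]^2-\E[G]\E[G^3]}{\E[G]^3},\qquad
\frac{dF}{ds}=\E[Sh^2]+1-\kappa\psi_2.
\]
As $\mu\downarrow0$, we have $G/\mu\to1$ boundedly, so $\psi_1,\psi_2\to1$. By Cauchy--Schwarz, $\psi_2$ is strictly increasing in $\mu$, unless $T$ is constant and $\psi_2\equiv1$. This gives (i). It follows that $F=(1-\kappa\psi_1)/\E[SG]$ is strictly decreasing on $(0,\bar\mu)$ and positive near zero. This gives (ii) when $\E[G]<\infty$ at $\bar\mu$.

In the remaining case, $\bar\mu=1$ and $\E[G]\to\infty$. The variable $H=G/\E[G]$ has mean one, has second moment below $1/\kappa$, and tends to zero on $\{T<1\}$. Uniform integrability gives $\E[H\,\mathbb I(T=1)]\to1$. Since $H$ is constant and maximal on $\{T=1\}$, it tends boundedly to $\mathbb I(T=1)/p_0$. Hence $1/p_0=\psi_2(1)\le1/\kappa$, which gives (iii). Also $\psi_1(1)=\E[S\,\mathbb I(T=1)]/p_0<1/\kappa$, because either $p_0=1$ or the numerator is below one. So $F>0$ near $1$, and hence on $(0,1)$. This completes (ii). \hfill$\square$

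\section{Optimality of $\T_\star$}\label{app:opt}

\subsection{A least-squares problem}

For $t\ge0$, let
\[
\Phi(t)=\min_{c\in\mathbb R}\ \E\left[\frac{(1-cS)^2}{1+tS}\right].
\]
The objective is a strictly convex quadratic in $c$. It depends continuously on $t$ and strictly decreases with $t$, so the same is true of $\Phi$. We have $\Phi(0)=\min_c(1-2c+2c^2)=1/2$, and the choice $c=0$ shows that $\Phi(t)\to0$ as $t\to\infty$. Thus, for $\delta\ge2$, there is a unique $t_\star\ge0$ with $\Phi(t_\star)=1/\delta$. It vanishes at $\delta=2$ and strictly increases with $\delta$.

Let $c_t$ be the minimizer, and put $h_t=(1-c_tS)/(1+tS)$. The normal equation gives
\begin{equation}\label{eq:normal}
\E[Sh_t]=0,\qquad\text{and hence}\qquad \E[h_t]=\E[(1+tS)h_t^2]=\Phi(t).
\end{equation}

\subsection{Upper bound}

Wherever $\psi_1(\mu)=1/\kappa$, we have $\E[h]=1/\delta$ and $\kappa^2\psi_2=\E[(1-h)^2]$. Therefore
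\begin{equation}\label{eq:slack}
\kappa(1-\kappa\psi_2)=1/\delta-\E[h^2].
\end{equation}
When $\E[Sh^2]<\infty$, formula \eqref{eq:rho} consequently reads
\begin{equation}\label{eq:t}
\rho_\T^2(\delta)=\frac t{t+\kappa},\qquad\text{where }t\text{ solves}\quad\E[(1+tS)h^2]=\frac1\delta.
\end{equation}
Here $t\ge0$ by Lemma~\ref{lem:phase}(i).

Suppose that $\rho_\T^2(\delta)>0$. Then \eqref{eq:t} holds with $t>0$. Since $\E[Sh]=0$, Cauchy--Schwarz gives
\[
\frac1{\delta^2}=\E[(1-c_tS)h]^2\le\Phi(t)\,\E[(1+tS)h^2]=\frac{\Phi(t)}\delta.
\]
So $1/\delta\le\Phi(t)<1/2$. This forces $\delta>2$ and $t\le t_\star$, and hence $\rho_\T^2(\delta)\le t_\star/(t_\star+\kappa)$.

\subsection{Attainment by $\T_\star$}

Let $\delta\ge2$, $\T=\T_\star$ and $\mu=1/(1+t)$ with $t\ge0$. Then $G=S/(1+tS)$. Since $1-h_t=(t+c_t)G$ and $\E[S(1-h_t)]=1$, we have $h=h_t$. By \eqref{eq:h} and \eqref{eq:normal}, $1-1/\psi_1(\mu)=\Phi(t)$. The only solution of $\psi_1=1/\kappa$ in $(0,1]$ is therefore $\hat\mu_\star=1/(1+t_\star)$.

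At this point, \eqref{eq:normal} gives $\E[(1+t_\star S)h^2]=1/\delta$. In particular \eqref{eq:slack} is nonnegative, so $\hat\mu_\star\le\bar\mu$ by Lemma~\ref{lem:phase}(i). Thus \eqref{eq:t} applies with $t=t_\star$, and the upper bound is attained:
\[
\rho_\star^2(\delta)=\frac{t_\star}{t_\star+\kappa}=\frac{1-\hat\mu_\star}{1-\hat\mu_\star/\delta}=1-\E\left[\frac S{1+t_\star S}\right].
\]
The last equality uses $\kappa=\E[G]/\E[SG]$ and $\E[G]+t_\star\E[SG]=1$. The last expression vanishes at $\delta=2$ and strictly increases with $\delta$. This proves Theorem~\ref{thm:opt}. \hfill$\square$

\section{Analysis of the Recursion}\label{app:mart}

\subsection{Proof of Lemma \ref{lem:one}}

Cauchy--Schwarz gives $\bm X\preceq\bm Q$, so $\bm R_+\succeq\bm0$. Work in a basis where $\bm R=\mathrm{diag}\{\nu_i\}$ and $\bm Q=\mathrm{diag}\{q_i\}$, with $q_i=\nu_i/(1-\epsilon\nu_i)$. Put $N=\Tr(\bm Q)$, $q=\|\bm Q\|$ and $a=\bm g^\UH\bm{Qg}$. Note that $\epsilon N=1+O(\eta)$, $\epsilon q=O(\eta)$ and $N\ge19q$.

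The $|g_i|^2$ are independent standard exponentials. For $M=\prod_i|g_i|^{2d_i}$ with integers $d_i\ge0$ and $\sum_id_i\le2$, and for $s\ge0$,
\[
e^{-s(N+2q)}\le\frac{\E[Me^{-sa}]}{\E[M]}=\prod_i(1+sq_i)^{-1-d_i}\le(1+sq)^{-N/q}.
\]
The last step uses $\log(1+sq_i)\ge(q_i/q)\log(1+sq)$. Integrate against $s^{p-1}ds/(p-1)!$. The outer terms become $(N+2q)^{-p}$ and $\prod_{j=1}^p(N-jq)^{-1}$, so
\begin{equation}\label{eq:inv}
\E[Ma^{-p}]=(1+O(\eta))\,\epsilon^p\,\E[M],\qquad p=1,\ldots,8.
\end{equation}

\textit{Means.} The phases of the $g_i$ are independent and uniform, so $\E[\bm X]$ and $\E[\bm X^2]$ are diagonal. By \eqref{eq:inv},
\[
\E[\bm X]_{ii}=(1+O(\eta))\epsilon\nu_i^2,\qquad
\E[\bm X^2]_{ii}=(1+O(\eta))\epsilon^2\nu_i^2\big(\Tr(\bm R^2)+\nu_i^2\big)=(\gamma+O(\eta^2))\nu_i^2.
\]
Expanding $q_i$, we see that the first-order terms cancel:
\[
q_i^p-pq_i^{p-1}\E[\bm X]_{ii}=\nu_i^p+O(\epsilon\eta)\nu_i^{p+1},\qquad p=1,2,3.
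\]
Since $B_{ii}\ge0$ and $\epsilon\nu_i\le\eta$, the cases $p=1,2$ give the means in (a) and (b). The case $p=3$ gives (c), because $\Tr(\bm R_+^3)\le\Tr(\bm Q^3-3\bm Q^2\bm X+3\bm{QX}^2)$.

\textit{$L^2$ norms.} The deterministic terms satisfy $\Tr(\bm B(\bm Q-\bm R))=O(\epsilon Y)$ and $\Tr(\bm B(\bm Q^2-\bm R^2))=O(\eta Y)$. With $w_j=\bm g^\UH\bm Q^j\bm{BQ}^j\bm g$, the random terms are
\[
\Tr(\bm{BX})=\frac{w_1}a,\qquad
|\Tr(\bm{BQX})|\le\frac{\sqrt{w_1w_2}}a,\qquad
\Tr(\bm{BX}^2)=\frac{w_1\,\bm g^\UH\bm Q^2\bm g}{a^2}.
\]
By \eqref{eq:inv}, $\|1/a\|_{L^8}=O(\epsilon)$. By the triangle inequality, $\|\bm g^\UH\bm{Cg}\|_{L^8}=O(\Tr(\bm C))$ for any $\bm C\succeq\bm0$. H\"older's inequality then bounds the $L^2$ norms of the three terms by $O(\epsilon Y)$, $O(\eta Y)$ and $O(\gamma Y)$, respectively. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:many}}

Since $\Tr(\bm R_0^3)\le\|\bm R_0\|\Tr(\bm R_0^2)=o(m^{3/2})$, we can choose $\omega=o(\sqrt m)$ with $\Tr(\bm R_0^3)=o(\omega^3)$. Fix $L>1/(1-\kappa\psi)$. Let $\tau$ be the first $k\le K$ at which one of the conditions
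\begin{equation}\label{eq:stop}
\Tr(\bm R_k)\ge\tfrac12\Tr(\bm R_0),\qquad \Tr(\bm R_k^2)\le L\,\Tr(\bm R_0^2),\qquad\|\bm R_k\|\le\omega
\end{equation}
fails, and put $\tau=K$ if none does. For $k<\tau$, Lemma~\ref{lem:one} applies with the deterministic bounds $\epsilon_k,\gamma_k=O(1/m)$ and $\eta_k=o(m^{-1/2})$. All estimates below are uniform up to time $\tau$.

We use one consequence of Doob's $L^2$ inequality. If at most $m$ adapted increments have conditional means $O(\beta/m)$ and conditional second moments $O(\beta^2/m)$, then their partial sums are uniformly $O_P(\beta)$.

Let $Y_k=\Tr(\bm{BR}_k^2)$ and write $Y_{k+1}=(1+\gamma_k)(1+\zeta_k)Y_k$. If $Y_k=0$, then $Y_{k+1}=0$ and we set $\zeta_k=0$. By Lemma~\ref{lem:one}(b), the conditional mean and second moment of $\zeta_k$ are $o(1/m)$. Hence the partial sums of $\zeta_k$ and of $\zeta_k^2$ are $o_P(1)$, and
\begin{equation}\label{eq:Y}
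Y_k=(1+o_P(1))\,\Pi_kY_0,\qquad \Pi_k=\prod_{j<k}(1+\gamma_j)=O(1).
\end{equation}
In particular, w.h.p.\ all $Y_k\le CY_0$ for a constant $C$. Multiply the increments in Lemma~\ref{lem:one}(a) by $\mathbb I(Y_k\le CY_0)$ and apply Doob's inequality with $\beta=Y_0/\sqrt m$. This gives
\begin{equation}\label{eq:Z}
\Tr(\bm{BR}_k)=\Tr(\bm{BR}_0)+O_P(m^{-1/2})Y_0.
\end{equation}

For $\bm B=\bm I$, these two estimates give $\epsilon_k=(1+O_P(m^{-1/2}))\epsilon_0$ and $\gamma_k=(1+o_P(1))\gamma_0\Pi_k$. Therefore
\[
\frac1{\Pi_k}-\frac1{\Pi_{k+1}}=\frac{\gamma_k}{\Pi_{k+1}}=(1+o_P(1))\gamma_0,
\qquad\text{so}\qquad
\frac1{\Pi_k}=1-k\gamma_0+o_P(1).
\]
Since $K\gamma_0\to\kappa\psi$, the first two conditions in \eqref{eq:stop} hold at time $\tau$ w.h.p. Lemma~\ref{lem:one}(c) gives
\[
\E\|\bm R_\tau\|^3\le\E\,\Tr(\bm R_\tau^3)\le(1+O(1/m))^K\,\Tr(\bm R_0^3)=o(\omega^3),
\]
so the third condition also holds at time $\tau$ w.h.p. Hence $\tau=K$ w.h.p., and the estimates above give \eqref{eq:norm}--\eqref{eq:second}. \hfill$\square$

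\section{An Auxiliary Lemma}\label{app:aux}

\begin{lemma}\label{lem:lln}
If $\E|\varphi(S)|<\infty$, then $\frac1m\sum_i\varphi(S_i)\to\E[\varphi(S)]$ in probability. If $\sigma^2=\E[\varphi(S)^2]<\infty$, then the error is $O_P(\sigma/\sqrt m)$, uniformly in $\varphi$. For each such fixed $\varphi$, also $\max_i|\varphi(S_i)|=o_P(\sqrt m)$.
\end{lemma}

\begin{proof}
We use a classical density comparison (cf.\ \cite{DF}). The $S_i$ are distributed as $m$ independent standard exponentials conditioned to have sum $m$. Let $\pi_j$ be the density of a sum of $j$ such exponentials. The joint density of any $k<m$ of the $S_i$, divided by the i.i.d.\ density, is $\pi_{m-k}(m-\sum_is_i)/\pi_m(m)$. By Stirling's formula, $\max\pi_j$ and $\pi_j(j)$ are both of order $j^{-1/2}$. The ratio is therefore bounded by an absolute constant for $k\le\lceil m/2\rceil$. The assertions hold for i.i.d.\ variables, so they hold for each half of the sample, and hence for the whole sample.
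\end{proof}

\section{The Proviso in Theorem \ref{thm:cos}}\label{app:ex}

The following example is not used in any proof above. Take $\delta=3$. Choose large multiples $m_j$ of $3$ such that $\ell_j=\log(jm_j)$ satisfies $\ell_j\ge100^j\ell_{j-1}$. Choose disjoint intervals $I_j\subset[0,1]$ with $\mathbb P(S\in I_j)=j/m_j$. Define $\T$ by $T=1-1/G$, where
\[
G=c_0+S+c\sum_{j\ge1}2^{-j}\sqrt{m_j}\,\Big(\mathbb I(S\in I_j)+\ell_j^{-1/2}\,\mathbb I(\ell_j\le S\le\ell_j+1)\Big).
\]
The series is square integrable with weight $1+S$. For $(c,c_0)=(0,1)$, we have $\psi_1(1)=3/2$ and $\psi_2(1)=5/4$. For small $c>0$, we can therefore choose $c_0$ near $1$ so that $\psi_1(1)=3/2>\psi_2(1)$. Then $\hat\mu=1$ and $\rho_\T^2(3)>0$.

Let $m=m_j$ and $\mu=1$. By the density comparison in Appendix~\ref{app:aux}, w.h.p.\ at least two of the $S_i$ lie in $I_j$ and all of them lie below $\ell_j$. The variable $SG\,\mathbb I(S<\ell_j)$ has second moment $O(\ell_{j-1})$. Its mean falls short of $\E[SG]$ by at least a constant times $2^{-j}j^{-1}\sqrt{\ell_j/m}$. Lemmas~\ref{lem:vec} and \ref{lem:lln} then give, w.h.p.\ and for some constant $C$,
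\[
\sqrt m\,f\ge5^j/(Cj),\qquad \sqrt m\,\Delta\le C\,2^j.
\]
By \eqref{eq:upper}, $P_\T^2\to0$ in probability along $m_j$, although $\rho_\T^2(3)>0$.

\end{document}
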